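# The REMEDA search box bound by one projection and one density comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of many variables that depends on only a few linear combinations of them can be optimised through a low dimensional Gaussian embedding. Sanyang and Kabán bounded, with probability at least $1-\epsilon$, the length of a low dimensional point that attains the value of a given optimiser. Their bound applies when the embedding dimension $d$ and the intrinsic dimension $d_i$ satisfy $\sqrt d>\sqrt{d_i}+\sqrt{2\ln(1/\epsilon)}$. This note gives a short, self-contained proof of their theorem, with the same hypotheses and constants. The required point is written down using one orthogonal projection, and its length is bounded by comparing two Gaussian densities. Both devices are classical. Used directly, they remove the need for singular values, matrix inverses, Wishart distributions or any quoted concentration inequality.

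**Keywords:** Random embedding, Intrinsic dimension, Search box, Elementary proof.

## 1 Introduction

Random embedding replaces the optimisation of $f:\mathbb R^D\to\mathbb R$ by that of $y\mapsto f(Ry)$, where $R$ is a random $D\times d$ matrix and $d$ is small. It underlies the Bayesian optimiser REMBO [8] and the evolutionary optimiser REMEDA [7], and it is designed for the following class of functions. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathrm{Proj}_V$ is the orthogonal projection onto a subspace $V$.

**Definition.** Let $\Upsilon\subset\mathbb R^D$ be a linear subspace of dimension $d_i<D$. If $f=f\circ\mathrm{Proj}_\Upsilon$, then $f$ is said to have **intrinsic dimension** $d_i$ and intrinsic subspace $\Upsilon$.

Wang et al. showed that the embedding loses none of the values of such a function. Their result is quoted for context and is not used below.

**Theorem 1 ([8]).** *If $f$ has intrinsic dimension $d_i\le d$ and $R\in\mathbb R^{D\times d}$ has independent standard Gaussian entries, then almost surely $y\mapsto f(Ry)$ takes every value that $f$ takes.*

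An algorithm searches a bounded region, so it also needs to know how far from the origin to look. The main theorem of Sanyang and Kabán [7, Theorem 2] answers this question for $d$ sufficiently larger than $d_i$. Its original proof rests on the Davidson–Szarek bound for the smallest singular value of a Gaussian matrix. The theorem can also be deduced from later work of Cartis and Otemissov [1], which rests on the distribution of an inverse Wishart quadratic form.

The next section proves the theorem from first principles. The facts used are the formula for the standard Gaussian density, its invariance under rotations, and the inequality $\ln a\le a-1$.

## 2 The search box bound

The idea is to take the direction of the optimiser as the first coordinate axis of $\Upsilon$. Requiring the other $d_i-1$ coordinates of $Ry$ in $\Upsilon$ to vanish confines $y$ to a subspace $L$ of dimension greater than $d-d_i$. Inside $L$ only one linear equation is left to solve.

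**Theorem 2 ([7]).** *Let $d_i<d<D$, and let $f:\mathbb R^D\to\mathbb R$ have intrinsic dimension $d_i$ and intrinsic subspace $\Upsilon$. Let $\mathcal X\subset\mathbb R^D$ be a box centred at $0$, and fix an optimiser $x^*\in\Upsilon\cap\mathcal X$ of $f$ inside $\Upsilon$. Let $R\in\mathbb R^{D\times d}$ have independent standard Gaussian entries. Then there is a point $y^*\in\mathbb R^d$, depending on $R$, such that $f(Ry^*)=f(x^*)$ with probability $1$. Moreover, for every $\epsilon\in(0,1)$ with $d>(\sqrt{d_i}+\sqrt{2\ln(1/\epsilon)})^2$, with probability at least $1-\epsilon$,*

$$\|y^*\|\le\frac{\|x^*\|}{\sqrt d-\sqrt{d_i}-\sqrt{2\ln(1/\epsilon)}}.$$

*Proof.* If $x^*=0$, take $y^*=0$. Otherwise extend $u_1=x^*/\|x^*\|$ to an orthonormal basis $u_1,\dots,u_{d_i}$ of $\Upsilon$. By rotation invariance, the vectors $g_j=R^Tu_j$ are independent standard Gaussians in $\mathbb R^d$. Put

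$$L=\{g_2,\dots,g_{d_i}\}^\perp,\qquad v=\mathrm{Proj}_L(g_1),$$

where $L=\mathbb R^d$ if $d_i=1$. It suffices to prove both claims conditionally on $g_2,\dots,g_{d_i}$. Then $L$ is a fixed subspace of dimension $n>d-d_i$, and $v$ is a standard Gaussian vector in $L$. In particular, $v\ne0$ almost surely.

We have $\mathrm{Proj}_\Upsilon(Rv)=\sum_j\langle g_j,v\rangle u_j=\|v\|^2u_1$. So the point $y^*=\|x^*\|\,v/\|v\|^2$ satisfies $\mathrm{Proj}_\Upsilon(Ry^*)=x^*$, and therefore

$$f(Ry^*)=f(x^*),\qquad \|y^*\|=\frac{\|x^*\|}{\|v\|}. \tag{1}$$

Now let $t=\sqrt{2\ln(1/\epsilon)}$. The hypothesis and $d<n+d_i$ give $0<t<\sqrt d-\sqrt{d_i}\le\sqrt n$, so $a=1-t/\sqrt n$ lies in $(0,1)$. Let $p(z)=(2\pi)^{-n/2}e^{-\|z\|^2/2}$ and $q(z)=a^{-n}p(z/a)$ be the densities of $v$ and $av$ on $L$. On the ball $\|z\|\le a\sqrt n=\sqrt n-t$, using $\ln a\le a-1$,

$$\frac{p(z)}{q(z)}=a^n\,e^{(a^{-2}-1)\|z\|^2/2}\le e^{n(a-1)}\,e^{n(1-a^2)/2}=e^{-n(1-a)^2/2}=\epsilon. \tag{2}$$

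Since $q$ has total mass $1$, the vector $v$ falls in this ball with probability at most $\epsilon$. Otherwise $\|v\|>\sqrt n-t\ge\sqrt d-\sqrt{d_i}-t>0$, and (1) gives the bound. □

As in [7], the optimiser $x^*$ is fixed before $R$ is drawn, and the theorem does not assert that $Ry^*$ lies in $\mathcal X$.

## 3 Related Work

Sanyang and Kabán [7] take the existence of $y^*$ from the proof of Theorem 1. They bound its length by the inequality of Davidson and Szarek [2]: the smallest singular value of a $d\times d_i$ standard Gaussian matrix is below $\sqrt d-\sqrt{d_i}-t$ with probability at most $e^{-t^2/2}$. That inequality is in turn derived from Gordon's min–max comparison theorem and Gaussian concentration of measure. It controls all targets in $\Upsilon$ simultaneously, which Theorem 2 does not require and which is not claimed here.

The closest work on the optimisation problem is by Cartis and Otemissov [1, Section 3]. They reduce it to a Gaussian linear system $By=z$, show that $BB^T$ is almost surely invertible, and select the least-norm solution $B^T(BB^T)^{-1}z$. They then apply the classical Wishart identity

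$$\frac{\|z\|^2}{z^T(BB^T)^{-1}z}\sim\chi^2_{d-d_i+1}\qquad(z\neq0),$$

for which see [4, Theorem 3.2.12]. Adding a chi-squared tail bound such as [3, Lemma 1] yields Theorem 2. This is the simplest earlier route that I know of. The short proof of the Wishart identity rotates $z$ to a coordinate axis and uses a Schur complement to express an entry of $(BB^T)^{-1}$ through a projected row. Recent instances of this calculation, in other settings, are [9, Section 2.4] and [5, Appendix A.2].

Neither device in Section 2 is new. Projecting one row orthogonally to the others is standard in regression and in random matrix theory. In particular, Sankar, Spielman and Teng [6, Lemma 3.2] use it to bound $\|A^{-1}u\|$ for a square Gaussian matrix $A$ and a fixed vector $u$, and (1) is the rectangular form of their observation. Inequality (2) is the Cramér–Chernoff method for a chi-squared lower tail, written as a change of measure. The contribution of this note is the shorter derivation of Theorem 2 that results from starting with the projection.

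## 4 Comparison and Discussion

### 4.1 What the proof removes

Table 1 lists what each route needs. In the route through [1], a Gram matrix is inverted to obtain a solution, and the inverse is then analysed to find the length of that solution. Defining $y^*$ by the projection removes both steps, since the single identity $\mathrm{Proj}_\Upsilon(Rv)=\|v\|^2u_1$ gives existence and length together. No rank argument is needed either, because a linear dependence among $g_2,\dots,g_{d_i}$ would only enlarge $L$.

Table 1: Ingredients of three proofs of Theorem 2.

| Step | Original proof [7] | Route through [1] | Section 2 |
|---|---|---|---|
| Existence of $y^*$ | Almost sure full rank | Almost sure invertibility of $BB^T$ | A Gaussian vector is almost surely nonzero |
| Length of $y^*$ | Smallest singular value | Least-norm formula, then the Wishart identity (block inversion and a projection) | Read off from the definition |
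| Probability bound | Davidson–Szarek (Gordon's theorem and concentration) | A chi-squared tail inequality | Line (2) |

Some estimate like (2) must appear in any proof. Take $d_i=1$ and $f(x)=(\langle u,x\rangle-1)^2$, with $u\in\mathcal X$ a unit vector. The shortest minimiser of $f(Ry)$ has length $1/\|R^Tu\|$, so in this case Theorem 2 is itself a lower tail bound for the norm of a Gaussian vector.

### 4.2 What the proof retains

The dimensions enter the argument only through $n\ge d-d_i+1$ and $t<\sqrt n$. So whenever $d\ge d_i$, $\epsilon\in(0,1)$ and $d-d_i+1>2\ln(1/\epsilon)$, the same proof gives

$$\|y^*\|\le\frac{\|x^*\|}{\sqrt{d-d_i+1}-\sqrt{2\ln(1/\epsilon)}} \tag{3}$$

with probability at least $1-\epsilon$. For example, with $d_i=5$ and $\epsilon=0.05$, Theorem 2 applies from $d=22$ onwards, and (3) from $d=10$.

The bound (3) also follows from the exact law in [1, Theorem 3.7], and that law can itself be read off from (1). Let $x^*\ne0$. Any $y$ with $\mathrm{Proj}_\Upsilon(Ry)=x^*$ lies in $L$ and satisfies $\langle v,y\rangle=\langle g_1,y\rangle=\|x^*\|$. By Cauchy–Schwarz, $y^*$ is the shortest such point. Since $g_2,\dots,g_{d_i}$ are almost surely linearly independent, $n=d-d_i+1$ almost surely. Hence $\|x^*\|^2/\|y^*\|^2=\|v\|^2$ has the $\chi^2_{d-d_i+1}$ distribution.

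## 5 Conclusions and Future Work

The search box theorem of [7] concerns one fixed optimiser, and for that reason it reduces to the length of one Gaussian vector. A projection produces this vector and a density comparison bounds its length, which proves the theorem in full.

The proof uses the distribution of $R$ only through the fact that $g_1$ is standard Gaussian and independent of $(g_2,\dots,g_{d_i})$. Sparse and discrete embeddings lack this property, and it would be useful to have an equally short analysis for them.
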